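# Polynomial Reformulations of ℓ₁ Regularized Learning Problems: A Sharp Trade-off Between Degree and Number of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing each weight as a difference of two squares turns an ℓ₁ regularized problem with $J$ features into a smooth unconstrained problem without spurious local minimizers, at the cost of $J$ extra variables. We determine how far this cost can be lowered when the weights and the penalty are polynomials of degree at most $D$ in the new variables. As $D$ and $J/\log D$ tend to infinity, the least number of extra variables is $(1+o(1))J/\log_2 D$. The lower bound holds for every polynomial reformulation that reproduces the ℓ₁ norm exactly. The matching construction has a coercive penalty, and it has no spurious local minimizer for any convex, continuously differentiable loss whose gradient obeys a prescribed bound. This bound affects only the coefficients, and it is explicit for LASSO and logistic regression. At exponential degree, six extra variables suffice. The construction has degenerate saddle points, and we make no claim about the convergence of gradient descent on it.

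**Keywords:** ℓ₁ regularized learning, overparametrization, spurious local minima, lower bound

## 1 Introduction

The ℓ₁ norm is not differentiable, but a change of variables can hide this. Cai, Sun, Cheng, Li and Goodison [3] substitute $w_j=v_j^2-v_{J+j}^2$ and replace $\|\mathbf w\|_1$ by $\|\mathbf v\|_2^2$. They show that every local minimizer of the resulting smooth problem is global, and they identify the doubling of the number of variables as the sole cost of the transformation. We ask how much of that cost is necessary.

Earlier work falls into two groups. The first designs reformulations. The Hadamard product $w_j=u_jv_j$, a linear change of variables away from [3], is studied in [8, 13, 14]. Kolb et al. [10] survey such constructions and give sufficient conditions for them to preserve local minimizers. Levin, Kileel and Boumal [11] characterize the parametrizations that preserve local minimizers for all cost functions. To our knowledge, all polynomial reformulations of the ℓ₁ norm that are known to be free of spurious local minimizers use at least $2J$ variables.

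The second group studies representations of convex sets. Fernando, Gamboa and Ueno [5] represent unbounded polyhedra as polynomial images of Euclidean space. Their subject is the image of the map rather than its local minimizers. Lower bounds on the size of semidefinite lifts appear in [4, 1]. We know of no earlier result relating the degree of a reformulation of the ℓ₁ norm to its number of variables.

This paper finds that relation, with the exact leading constant. Every exact reformulation of degree $D$ needs about $J/\log_2D$ extra variables. This many also suffice to exclude spurious local minimizers, given a bound on the gradient of the loss. For small $\epsilon$ and sufficiently large $J$, the least degree that allows $(1+\epsilon)J$ variables is therefore $2^{(1+o(1))/\epsilon}$.

Two of our ideas have antecedents. The lower bound applies Bézout's theorem to optimality conditions, as Fawzi and Safey El Din [4] did for semidefinite lifts. The same multihomogeneous count appears in the algebraic degree of polynomial optimization [12]. The construction uses an extra factor whose vanishing certifies optimality, a device familiar from low-rank factorization [9].

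Section 2 states the results and proves the lower bound. Section 3 gives the construction. Section 4 discusses extensions and limitations, and Section 5 concludes. All logarithms are to base 2.

## 2 The Number of Variables in a Polynomial Reformulation

Given data $\{\mathbf x^{(n)},y_n\}_{n=1}^N$ with $\mathbf x^{(n)}\in\mathbb R^J$, and $\lambda>0$, consider

$$\min_{\mathbf w,b}\ f_1(\mathbf w,b)=\ell(\mathbf w,b)+\lambda\|\mathbf w\|_1,\qquad \ell(\mathbf w,b)=\frac1N\sum_{n=1}^N L(y_n,\mathbf w^T\mathbf x^{(n)}+b).\tag{2.1}$$

As in [3], $L$ is convex and continuously differentiable in its second argument. We replace (2.1) by the unconstrained minimization of

$$F(\mathbf v,b)=\ell(\varphi(\mathbf v),b)+\lambda\, r(\mathbf v),\qquad \mathbf v\in\mathbb R^m.\tag{2.2}$$

**DEFINITION 2.1. (REFORMULATION)** *A reformulation is a pair of polynomial maps $\varphi:\mathbb R^m\to\mathbb R^J$ and $r:\mathbb R^m\to\mathbb R$ such that, for every $\mathbf w\in\mathbb R^J$,*
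$$\min\{r(\mathbf v):\varphi(\mathbf v)=\mathbf w\}=\|\mathbf w\|_1,$$
*with the minimum attained. Its degree is the largest degree of $r,\varphi_1,\dots,\varphi_J$.*

This is the polynomial case of the smooth variational forms of [10]. It ensures that $\varphi$ maps the global minimizers of (2.2) onto those of (2.1). The reformulation of [3] has degree 2 and $m=2J$.

**DEFINITION 2.2. (BENIGN REFORMULATION)** *Let $G\ge1$. An instance of (2.1) is $G$-bounded if $\|\nabla_{\mathbf w}\ell(\mathbf w,b)\|_\infty\le G\lambda$ whenever $f_1(\mathbf w,b)\le f_1(\mathbf 0,0)$. A reformulation is $G$-benign if $r(\mathbf v)\to\infty$ as $\|\mathbf v\|\to\infty$ and, for every $G$-bounded instance, every local minimizer of $F$, strict or not, is global.*

Let $X=\max_{n,j}|x_j^{(n)}|$. For the logistic loss and the Huber-smoothed hinge loss, with labels $\pm1$, any $G\ge \max(1,X/\lambda)$ will do. For the squared loss $(y-a)^2$, the Cauchy–Schwarz inequality shows that $G\ge\max(1,2X\max_n|y_n|/\lambda)$ will do. Coercivity of $r$ is required so that spurious minimizers cannot simply be moved to infinity.

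Our first theorem makes no assumption about local minimizers.

**THEOREM 2.1.** *Let $D\ge2$. Every reformulation of degree at most $D$ in $m$ variables satisfies $m>J$ and*
$$\binom mJ(D-1)^{m-J}\ge2^J.\tag{2.3}$$
*Consequently,*
$$m-J\ge\frac{J}{\log D+\log\log D+5}.\tag{2.4}$$

**THEOREM 2.2.** *Let $k,B,\beta\ge1$ and $q\ge2$ be integers with $B2^\beta\le q^k$. For every $J$ and every $G\ge1$, there is a $G$-benign reformulation of degree at most $8kq+2$ with at most*
$$J+(k+1)(B+2)\left\lceil \frac{J}{B\beta}\right\rceil$$
*variables.*

For example, $(k,q,B,\beta)=(4,16,8,13)$ gives degree at most 514 and fewer than $1.49J+50$ variables. The choice $(1,2^J,1,J)$ gives $J+6$ variables and degree at most $2^{J+3}+2$. By (2.3), exponential degree is unavoidable with a bounded number of extra variables.

**COROLLARY 2.1.** *Let $m(J,D)$ be the least number of variables in a reformulation of degree at most $D$, and let $m_G(J,D)$ be the least number in a $G$-benign one. If $D\to\infty$ and $J/\log D\to\infty$, then both equal*
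$$J+(1+o(1))\frac{J}{\log D},$$
*uniformly in $G\ge1$.*

We prove Theorem 2.1 first. Call $\mathbf s\in\mathbb R^J$ a *slope* of $(\varphi,r)$ if the set
$$C_{\mathbf s}=\Big\{\mathbf v\in\mathbb R^m:\nabla r(\mathbf v)=\sum_js_j\nabla\varphi_j(\mathbf v)\Big\}$$
has an image under $\varphi$ with nonempty interior.

**LEMMA 2.1.** *Let $\varphi$ and $r$ be polynomial maps of degree at most $D$, where $D\ge2$. If they have a slope, then $m\ge J$, and they have at most $\binom mJ(D-1)^{m-J}$ slopes.*

*Proof.* We work over $\mathbb C$. Let
$$\mathcal C=\Big\{(\mathbf v,\mathbf s)\in\mathbb C^m\times\mathbb C^J:\nabla r(\mathbf v)=\sum_js_j\nabla\varphi_j(\mathbf v)\Big\}.$$
Call an irreducible component of $\mathcal C$ *large* if its projection to $\mathbb C^m$ has dimension at least $J$. We assign distinct large components to distinct slopes, and then count the large components.

Let $\mathbf s$ be a slope. An open subset of $\mathbb R^J$ is Zariski dense in $\mathbb C^J$. Hence the complex solution set of the equations defining $C_{\mathbf s}$ has an irreducible component $V$ such that $\varphi(V)$ is Zariski dense. In particular, $m\ge\dim V\ge J$. The gradient of $r-\mathbf s^T\varphi$ vanishes on $V$, so this polynomial equals a constant $c$ on $V$. Choose an irreducible component $W$ of $\mathcal C$ containing $V\times\{\mathbf s\}$. It is large.

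Consider the map $\Psi=(\varphi,r):\mathbb C^m\to\mathbb C^{J+1}$. Its differential fails to be surjective at every point of the projection of $W$. The critical values of $\Psi$ form a constructible set, which has measure zero by Sard's theorem. The Zariski closure of $\{\Psi(\mathbf v):(\mathbf v,\mathbf s')\in W\}$ is therefore irreducible of dimension at most $J$. It contains the closure of $\Psi(V)$, which is the hyperplane $\{(\mathbf w,\rho):\rho=\mathbf s^T\mathbf w+c\}$. So it equals this hyperplane, and $W$ determines $\mathbf s$.

The count uses the inductive proof of the refined Bézout inequality [6, §12.3], which we spell out because $\mathcal C$ may have components of excess dimension. On $\mathbb P^m\times\mathbb P^J$, let $h_1,h_2$ be the hyperplane classes of the two factors, and put $h=(D-1)h_1+h_2$. The class $h_1$ is base point free and $h$ is very ample. For an irreducible subvariety $Y$, define
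$$\delta(Y)=h_1^J\,h^{\dim Y-J}\cdot[Y]$$
if $\dim Y\ge J$, and $\delta(Y)=0$ otherwise. Then $\delta(Y)\ge0$.

If $Y$ is the closure of a large component, then $J$ general hyperplanes of $\mathbb P^m$ cut $Y$ in a nonempty set of pure dimension $\dim Y-J$. Since $h$ is ample, $\delta(Y)\ge1$.

Homogenize the $m$ equations of $\mathcal C$ to bidegree $(D-1,1)$. Start with the list consisting of $\mathbb P^m\times\mathbb P^J$, and impose the equations one at a time. If an equation vanishes on a member $Y$ of the list, keep $Y$. Otherwise, replace $Y$ by the irreducible components of its zero set on $Y$. This does not increase the sum of $\delta$ over the list. Indeed, if $\dim Y>J$, then $h\cdot[Y]$ is the sum of these components with positive integer multiplicities. If $\dim Y\le J$, they all have $\delta=0$.

The final list has the common zero set as its union, so it contains the closure of every component of $\mathcal C$. The number of large components is thus at most
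$$\delta(\mathbb P^m\times\mathbb P^J)=h_1^J\big((D-1)h_1+h_2\big)^m=\binom mJ(D-1)^{m-J}.\qquad\blacksquare$$

*Proof.* [Theorem 2.1] Let $\mathbf s\in\{\pm1\}^J$. Then $r-\mathbf s^T\varphi\ge r-\|\varphi\|_1\ge0$ everywhere. For each $\mathbf w$ with sign vector $\mathbf s$, this function vanishes at some $\mathbf v$ with $\varphi(\mathbf v)=\mathbf w$. That point is a minimizer, so it lies in $C_{\mathbf s}$. All $2^J$ sign vectors are therefore slopes. Lemma 2.1 gives (2.3), which rules out $m=J$.

Put $x=J/(m-J)$. The inequality $\binom{m}{c}\le(em/c)^c$, with $c=m-J$, turns (2.3) into
$$x-\log(1+x)\le\log D+\log e.$$
The left side increases for $x\ge1$. At $x=\log D+\log\log D+5$ we have $1+x\le7\log D$, so the left side is at least $\log D+5-\log7>\log D+\log e$. This proves (2.4). $\blacksquare$

*Proof.* [Corollary 2.1] We have $m(J,D)\le m_G(J,D)$, and (2.4) is the required lower bound. For the upper bound, apply Theorem 2.2 with
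$$k=B=\Big\lfloor\min\Big(\log D,\frac J{\log D}\Big)^{1/3}\Big\rfloor,\qquad q=\Big\lfloor\frac{D-2}{8k}\Big\rfloor,\qquad\beta=\lfloor k\log q-\log k\rfloor.$$
Then $k\to\infty$, $B2^\beta\le q^k$ and $\beta=(1-o(1))k\log D$. The number of extra variables is at most
$$(k+1)(k+2)\Big(1+\frac J{k\beta}\Big)=(1+o(1))\frac J{\log D}.\qquad\blacksquare$$

## 3 Construction Details

This section proves Theorem 2.2. We store the magnitudes of the weights in $J$ variables and their signs in a few variables of high degree. Stored signs alone would create local minimizers, since a weight with the wrong sign would stop at zero. Two devices remove these. A *probe* detects a violated optimality condition, and a *spare* copy of the sign storage lets the offending sign be changed without disturbing the other weights.

### 3.1 Selectors

Write $[q]=\{1,\dots,q\}$. For $\mathbf p=(p_0,\dots,p_k)\in\mathbb R^{k+1}$ and $\mathbf a\in[q]^k$, define
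$$\pi_{\mathbf a}(\mathbf p)=\prod_{i=1}^k\Bigg(p_0\prod_{\alpha\in[q]\setminus\{a_i\}}\frac{p_i-\alpha p_0}{a_i-\alpha}\Bigg)^2,\qquad
\omega(\mathbf p)=\|\mathbf p\|_2^{2q(k-1)}\sum_{i=1}^k\prod_{\alpha=1}^q(p_i-\alpha p_0)^2.$$
These are nonnegative forms of degree $d=2kq$. The zeros of $\omega$ are exactly the points $\tau(1,\mathbf a)$ with $\tau\in\mathbb R$ and $\mathbf a\in[q]^k$. At such a point, $\pi_{\mathbf a}=\tau^d$ and all other $\pi_{\mathbf a'}$ vanish. In particular, $\omega+\sum_{\mathbf a}\pi_{\mathbf a}$ is positive away from the origin.

The next lemma shows that a large multiple of $\omega$ acts as an exact penalty.

**LEMMA 3.1.** *There is a constant $K_0>0$, depending only on $k$ and $q$, with the following property. If $A>0$, $c\ge0$, $\kappa\ge K_0A$, and $|H_{\mathbf a}|\le A$ for all $\mathbf a$, then $\omega$ vanishes at every stationary point of*
$$P=\sum_{\mathbf a}(H_{\mathbf a}+c)\pi_{\mathbf a}+\kappa\,\omega.$$

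*Proof.* By Euler's identity, $P$ vanishes at its stationary points. If $c>A$, all coefficients are positive, and the only stationary point is the origin. Otherwise,
$$P/\kappa=\omega+\sum_{\mathbf a}\theta_{\mathbf a}\pi_{\mathbf a},\qquad|\theta_{\mathbf a}|\le2/K_0.$$

Suppose that no $K_0$ works. Then there are coefficient vectors $\theta^{(l)}\to\mathbf 0$ and corresponding stationary unit vectors $\mathbf p^{(l)}$ with $\omega(\mathbf p^{(l)})>0$. Since $P$ vanishes at these points, $\omega(\mathbf p^{(l)})\to0$. After passing to a subsequence and rescaling, we may assume that $\mathbf p^{(l)}=(1,\zeta^{(l)})$ with $\zeta^{(l)}\to\mathbf a$ for some $\mathbf a\in[q]^k$.

For $\zeta$ near $\mathbf a$, consider
$$\psi_l(\zeta)=\theta^{(l)}_{\mathbf a}+\frac{\omega(1,\zeta)}{\pi_{\mathbf a}(1,\zeta)}+\sum_{\mathbf a'\ne\mathbf a}\theta^{(l)}_{\mathbf a'}\frac{\pi_{\mathbf a'}(1,\zeta)}{\pi_{\mathbf a}(1,\zeta)}.$$
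This is $P/(\kappa\pi_{\mathbf a})$. It is stationary at $\zeta^{(l)}$, where $P$ and $\nabla P$ both vanish. It is also stationary at $\mathbf a$, because each displayed ratio is nonnegative and vanishes there.

The first ratio has a positive definite Hessian at $\mathbf a$. So, for large $l$, the function $\psi_l$ is strictly convex on a fixed ball around $\mathbf a$. Hence $\zeta^{(l)}=\mathbf a$ for large $l$, which contradicts $\omega(\mathbf p^{(l)})>0$. $\blacksquare$

A *selector* consists of a variable $\mathbf p\in\mathbb R^{k+1}$ and a fixed surjection from $[q]^k$ onto a set of *labels*. The *mass* of a label is the sum of $\pi_{\mathbf a}(\mathbf p)$ over its preimage.

If $\omega(\mathbf p)=0$, the selector is either *idle*, meaning $\mathbf p=\mathbf 0$, or *active*, meaning that exactly one label has positive mass. The following operations move $\mathbf p$ arbitrarily little and keep $\omega(\mathbf p)=0$:

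1. slightly increasing or decreasing the mass of an active selector;
2. giving a small mass to any one label of an idle selector.

### 3.2 The Reformulation

Split the features into $\lceil J/(B\beta)\rceil$ groups, and split each group into at most $B$ nonempty blocks of at most $\beta$ features. Different groups use disjoint variables, and $r$ is the sum of their penalties. We describe one group, with blocks $I_1,I_2,\dots$. Its variables are:

- a scalar $z_j$ for each feature $j$, with $u_j=z_j^2$;
- a *main selector* for each block $I_i$, with labels $\mathbf s\in\{\pm1\}^{I_i}$ and masses $\mu_{i,\mathbf s}$;
- one *spare selector*, with labels $(i,\mathbf s)$ ranging over all blocks and their sign vectors, and masses $\xi_{i,\mathbf s}$;
- one *probe selector*, with labels $(j,\varepsilon)$, where $j$ is a feature of the group and $\varepsilon=\pm1$, and masses $\nu_{j,\varepsilon}$.

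Each selector has at most $B2^\beta\le q^k$ labels, since $2\beta\le2^\beta$. The total number of variables is as claimed in Theorem 2.2.

For $j\in I_i$, put
$$M_i=\sum_{\mathbf s}(\mu_{i,\mathbf s}+\xi_{i,\mathbf s}),\qquad\sigma_j=\sum_{\mathbf s}(\mu_{i,\mathbf s}+\xi_{i,\mathbf s})s_j,\qquad U_i=\sum_{l\in I_i}u_l,$$
and define the weight by
$$\varphi_j=u_j\sigma_j+\nu_{j,+1}-\nu_{j,-1}.\tag{3.1}$$

For a sign vector $\mathbf s$ of any block, let $\mathbf s^j$ be $\mathbf s$ with entry $j$ negated if $j$ belongs to that block, and let $\mathbf s^j=\mathbf s$ otherwise. For $j\in I_i$, set
$$T_{j,\varepsilon}=\sum_{\mathbf s:\,s_j=-\varepsilon}(\mu_{i,\mathbf s}+\xi_{i,\mathbf s})+\sum_{h\ne i}\sum_{\mathbf s}\xi_{h,\mathbf s}+2G\sum_h\sum_{\mathbf s,\mathbf s':\,\mathbf s'\ne\mathbf s^j}\mu_{h,\mathbf s}\,\xi_{h,\mathbf s'}.\tag{3.2}$$
This charge applies when the probe asks for feature $j$ to have sign $\varepsilon$. Its three terms penalize the wrong sign, the use of the spare in another block, and any mixture of two sign vectors that does not serve this request.

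Let $U=\sum_iU_i$. Let $S$ be the total mass of all selectors of the group, and let $E$ be the sum of their values of $\omega$. Put $\Omega=(1+U)(1+S)^3$. The penalty of the group is $r_0+4GK_0\Omega E$, where
$$r_0=\sum_i\Big(U_i\frac{1+M_i^2}2+(M_i-1)^2\Big)+\sum_{j,\varepsilon}\Big(\nu_{j,\varepsilon}+\nu_{j,\varepsilon}^2(1+T_{j,\varepsilon})\Big).\tag{3.3}$$
All degrees are at most $4d+2=8kq+2$.

**LEMMA 3.2.** *The pair $(\varphi,r)$ is a reformulation, and $r$ is coercive.*

*Proof.* For $j\in I_i$ we have $|\sigma_j|\le M_i\le(1+M_i^2)/2$. Hence, in each group,
$$\sum_j|\varphi_j|\le\sum_iU_i\frac{1+M_i^2}2+\sum_{j,\varepsilon}\nu_{j,\varepsilon}\le r_0.\tag{3.4}$$
Given $\mathbf w$, take $u_j=|w_j|$. Make each main selector active with mass 1 on a label satisfying $s_jw_j\ge0$ throughout its block, and leave the other selectors idle. Then $\varphi=\mathbf w$ and $r=\|\mathbf w\|_1$.

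A bound on $r$ bounds every $u_j$, every mass and every value of $\omega$. Since the form $\omega+\sum_{\mathbf a}\pi_{\mathbf a}$ is positive away from the origin, it bounds all variables. $\blacksquare$

### 3.3 Absence of Spurious Local Minimizers

*Proof.* [Theorem 2.2] Let $(\mathbf v,b)$ be a local minimizer of $F$ for a $G$-bounded instance. Put $\mathbf w=\varphi(\mathbf v)$ and $\mathbf g=\nabla_{\mathbf w}\ell(\mathbf w,b)/\lambda$. Stationarity in $b$ gives $\partial\ell/\partial b=0$.

*Step 1: $\|\mathbf g\|_\infty\le G$.* For $\tau$ near 1, multiply every $z_j$ by $\tau^{1/2}$ and every probe variable by $\tau^{1/d}$. This multiplies $\varphi$, and the middle expression in (3.4), by $\tau$. All other terms of $r$ are nondecreasing in $\tau$. Stationarity at $\tau=1$ therefore gives $\mathbf g^T\mathbf w+\|\mathbf w\|_1\le0$. By convexity,
$$f_1(\mathbf 0,0)\ge\ell(\mathbf w,b)-\lambda\,\mathbf g^T\mathbf w\ge f_1(\mathbf w,b),$$
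and $G$-boundedness applies. In Steps 2 to 6 we consider one group and keep the others fixed.

*Step 2: every selector is idle or active.* Regard $\ell/\lambda+r_0$ as a function of the $u_j$ and the masses. We have $0\le T_{j,\varepsilon}\le S+2GS^2$, and the derivative of $T_{j,\varepsilon}$ in any one mass lies in $[0,1+2GS]$. Hence the derivative of $\ell/\lambda+r_0$ in a main or spare mass has absolute value at most
$$GU+US+2(1+S)+S^2(1+2GS)\le4G\Omega.$$
Its derivative in a probe mass has absolute value at most
$$G+1+2S(1+S+2GS^2)\le4G\Omega.$$

Fix a selector with variable $\mathbf p$, and let $H_{\mathbf a}$ be the derivative in the mass of the label of $\mathbf a$. The chain rule gives
$$\mathbf 0=\lambda^{-1}\nabla_{\mathbf p}F=\sum_{\mathbf a}(H_{\mathbf a}+c)\nabla\pi_{\mathbf a}(\mathbf p)+4GK_0\Omega\,\nabla\omega(\mathbf p),$$
where $c=12GK_0(1+U)(1+S)^2E\ge0$. Lemma 3.1, with $A=4G\Omega$, shows that $\omega(\mathbf p)=0$.

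Thus $E=0$. From now on we perturb only by the two operations of Section 3.1 and by changing the $u_j$ within $[0,\infty)$. These keep $E=0$, so the penalty of the group remains $r_0$.

*Step 3: first-order conditions.* For $l\in I_h$, minimality in $u_l\ge0$ gives
$$g_l\sigma_l+\frac{1+M_h^2}2\ge0,\quad\text{with equality if }u_l>0.\tag{3.5}$$
In particular,
$$u_l>0\ \Longrightarrow\ |\sigma_l|\ge\frac1{2G}.\tag{3.6}$$

Let $t$ be the total mass of the probe. If $t>0$, let $(j,\varepsilon)$ be its label, let $I_i$ be the block containing $j$, and write $T=T_{j,\varepsilon}$. Stationarity in $t$ reads $\varepsilon g_j+1+2t(1+T)=0$. Together with (3.5), this yields
$$\varepsilon g_j<-1,\qquad\text{and}\qquad u_j>0\ \Longrightarrow\ \varepsilon\sigma_j>0.\tag{3.7}$$

*Step 4: if $t>0$, the spare does not share a block with an active main selector.* Suppose that, in block $h$, the main selector has mass $\mu>0$ on $\mathbf s$ and the spare has mass $\xi>0$ on $\mathbf s'$. Let $\Delta=\{l\in I_h:s_l\ne s_l'\}$. Replace $(\mu,\xi)$ by $(\mu+\delta,\xi-\delta)$, where $\delta$ is small and of either sign.

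This leaves $M_h$ fixed, as well as $\sigma_l$ for $l\notin\Delta$. For $l\in\Delta$, it gives $\sigma_l=s_l(\mu-\xi+2\delta)$. By (3.2), there are three cases for the dependence of $T$ on $\delta$:

- (a) If $\mathbf s'\ne\mathbf s^j$, then $T$ is strictly concave, and $T'(0)=\gamma-2G(\mu-\xi)$ with $|\gamma|\le1$.
- (b) If $\mathbf s'=\mathbf s^j$ and $h=i$, then $\Delta=\{j\}$, and $T$ is affine with slope $-\varepsilon s_j$.
- (c) If $\mathbf s'=\mathbf s^j$ and $h\ne i$, then $\Delta=\emptyset$, and $T$ is affine with slope $-1$.

Stationarity at $\delta=0$ says that $2\sum_{l\in\Delta}g_lu_ls_l+t^2T'(0)=0$. Multiplying by $\mu-\xi$ and using (3.5), we obtain
$$(1+M_h^2)\sum_{l\in\Delta}u_l=t^2(\mu-\xi)\,T'(0).\tag{3.8}$$

Suppose that $u_l>0$ for some $l\in\Delta$, so that the left side is positive. In case (a), (3.6) gives $2G|\mu-\xi|\ge1$, so the right side is at most zero. In case (b), the right side is $-t^2\varepsilon\sigma_j$, which is negative by (3.7). Case (c) cannot occur. Each case is contradictory, so $u_l=0$ for all $l\in\Delta$.

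It follows that $\varphi$ does not depend on $\delta$, and $F$ equals a constant plus $\lambda t^2T(\delta)$. In all three cases, $T$ is strictly concave or affine and nonconstant. It has no local minimum at $\delta=0$, a contradiction.

*Step 5: the probe is idle.* Suppose that $t>0$. We exclude each possible state of the other selectors.

First, suppose that the spare is active with label $(h,\mathbf s)$ and $h\ne i$. By Step 4, the main selector of block $h$ is idle. Move a small mass from the spare to that selector, with the same sign vector $\mathbf s$. Then $\varphi$ and $M_h$ are unchanged, and $T$ decreases, so $F$ decreases. Hence the spare is idle or is active in block $i$.

Next, suppose that $M_i=0$. Then the spare is idle, and $U_i=0$ by (3.6). Activate the main selector of block $i$ with a small mass on a label having $s_j=\varepsilon$. Then $\varphi$ and $T$ are unchanged, and $(M_i-1)^2$ decreases. Hence $M_i>0$.

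By Step 4, of the main selector of block $i$ and the spare, exactly one is active and the other is idle. The active one has mass $M_i$ on some sign vector $\mathbf s$ of block $i$.

If $s_j=-\varepsilon$, then $u_j=0$ by (3.7). Move a small mass from the active selector to the idle one, giving it the sign vector $\mathbf s^j$. Then $M_i$ is unchanged, and so is $\varphi$, because only $\sigma_j$ changes. The first term of (3.2) decreases and the other two remain zero. So $F$ decreases, a contradiction.

If $s_j=\varepsilon$, then $T$ does not depend on the mass $M_i$. Stationarity in this mass and (3.5), with $\sigma_l=M_is_l$, give
$$0=\sum_{l\in I_i}g_lu_ls_l+U_iM_i+2(M_i-1)=(M_i-1)\Big(2+U_i\frac{M_i+1}{2M_i}\Big).$$
Thus $M_i=1$ and $\sigma_j=\varepsilon$. Now (3.5) gives $\varepsilon g_j+1\ge0$, contradicting (3.7). Hence $t=0$.

*Step 6: optimality.* Activating the idle probe with mass $\delta$ on any label $(j,\varepsilon)$ changes $F$ by $\lambda\delta(\varepsilon g_j+1)+o(\delta)$. Hence $|g_j|\le1$ for every feature of the group.

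If $l\in I_h$ and $u_l>0$, then (3.5) gives
$$\frac{1+M_h^2}2=-g_l\sigma_l\le|\sigma_l|\le M_h.$$
This forces $M_h=1$, $|\sigma_l|=1$ and $g_l=-\sigma_l$. Since $w_l=u_l\sigma_l$, we get $|w_l|=u_l$ and $g_l=-\operatorname{sign}(w_l)$. If $u_l=0$, then $w_l=0$.

If $U_h=0$, the masses in block $h$ affect $F$ only through $(M_h-1)^2$. We can always increase $M_h$, and we can decrease it when it is positive, so $M_h=1$ here too. The penalty of the group therefore equals $\sum_l|w_l|$.

Combining the groups gives $-\mathbf g\in\partial\|\mathbf w\|_1$ and $r(\mathbf v)=\|\mathbf w\|_1$. Together with $\partial\ell/\partial b=0$ and convexity, this shows that $F(\mathbf v,b)=f_1(\mathbf w,b)=\min f_1$. Since $F\ge\min f_1$ everywhere, $(\mathbf v,b)$ is a global minimizer. With Lemma 3.2, this proves the theorem. $\blacksquare$

## 4 Extensions and Limitations

**Other polyhedral penalties.** The proof of Theorem 2.1 applies to any polyhedral norm, because the gradient of each linear piece is a slope. The sorted ℓ₁ norm [2] with distinct positive weights has $2^JJ!$ pieces. Since $\binom mJ(D-1)^{m-J}\le D^m$, its reformulations need
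$$m\ge\frac{\log(2^JJ!)}{\log D}$$
variables. At bounded degree, no constant-factor increase in the number of variables is enough for this norm.

**The hypotheses of the lower bound.** Theorem 2.1 fails for general smooth maps. The functions $\varphi_j=v_je^{-1/v_j^2}$ and $r=\sum_j|\varphi_j|$, extended continuously at zero, are $C^\infty$ and use only $J$ variables.

It also fails if the minimum in Definition 2.1 is replaced by an infimum. Take
$$\varphi_j=z_j^2-\tau^2\prod_{l\ne j}z_l^2,\qquad r=\sum_j\Big(z_j^2+\tau^2\prod_{l\ne j}z_l^2\Big),$$
which have $J+1$ variables and degree $2J$. For any $\mathbf w$ and any $c>0$, we can arrange that $\varphi=\mathbf w$ and $\tau^2\prod_lz_l^2=c$. Then $r=\sum_j(w_j^2+4c)^{1/2}$, which tends to $\|\mathbf w\|_1$ as $c\to0$.

**Degenerate saddle points.** Theorem 2.1 of [3] also states that a stationary point with a positive semi-definite Hessian is a global minimizer. This property is lost whenever $m<2J$. The reason is the usual determinant count for linear matrix inequalities (see [7]), and we recall it only to delimit our result.

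Take $\mathbf v_0$ with $\varphi(\mathbf v_0)=\mathbf 0$ and $r(\mathbf v_0)=0$, and let $\mathbf H(\mathbf s)$ be the Hessian of $r-\mathbf s^T\varphi$ at $\mathbf v_0$. For $\mathbf s\in[-1,1]^J$, the point $\mathbf v_0$ minimizes this function. Hence $\nabla r$ and all $\nabla\varphi_j$ vanish at $\mathbf v_0$, and $\mathbf H(\mathbf s)\succeq0$ on the cube. It follows that every $\mathbf H(\mathbf s)$ annihilates $\ker\mathbf H(\mathbf 0)$.

On the orthogonal complement of this kernel, $\det\mathbf H(\mathbf s)$ is a nonzero polynomial of degree less than $2J$. It cannot vanish on all $2J$ facets of the cube, so $\mathbf H(\mathbf s)\succeq0$ for some $\mathbf s$ outside the cube. Then $\mathbf v_0$ is a stationary point of $\frac12\|\varphi-\mathbf s\|_2^2+r$ with a positive semi-definite Hessian, although $\mathbf w=\mathbf 0$ does not solve the corresponding LASSO problem.

## 5 Conclusions

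Given a bound on the gradient of the loss, doubling the variables is not necessary for an exact polynomial reformulation of ℓ₁ regularized learning to be free of spurious local minimizers. At degree $D$, the optimal number of extra variables is asymptotically $J/\log D$, and to first order this is no more than exactness alone requires.

Two questions remain open. Our coefficients depend on the gradient bound $G$, and we do not know whether a single reformulation of this size can serve all $G$ at once. We also do not know whether any polynomial reformulation with fewer than $2J$ variables allows gradient descent to reach a global minimizer from almost every initial point.
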